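# DOMINATION NUMBERS OF CENTRAL SIMILARITY PROXIMITY DIGRAPHS

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Let $\gamma_n(d)$ be the domination number of the central similarity proximity digraph on $n$ iid points in a $d$-simplex, where $d\ge2$ is fixed and the density is bounded away from zero and infinity. We prove that almost surely, for all large $n$, $\gamma_n(2)=3$ and $(d+1)!/30\le\gamma_n(d)\le 40\,(d+1)!\log d$. Ceyhan and Priebe conjectured the asymptotic bounds $d+1\le\gamma_n(d)\le d(d+1)$. We show that the lower bound holds for every $d\ge2$, and that the upper bound holds only for $d=2$ and $d=3$.

## 1 Introduction

Proximity digraphs are used to select prototypes for classification and support estimation. A *proximity map* assigns a region $N(x)\ni x$ to each point $x$. The *proximity digraph* of a sample $\mathcal X_n=\{X_1,\dots,X_n\}$ has an arc from $X_i$ to $X_j$ when $X_j\in N(X_i)$. Its *domination number* is the least number of sample points whose regions cover the sample. In this paper we study this number for the central similarity map, whose regions are scaled copies of the cells of a Delaunay tessellation. We write $\gamma_n=\gamma_n(d)$ for the domination number in one $d$-dimensional cell.

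For uniform data in an interval, Priebe et al. [7] showed that $\gamma_n(1)$ takes the values $1$ and $2$ with limiting probabilities $5/9$ and $4/9$. Ceyhan and Priebe [2] introduced the central similarity map as an extension to $\mathbb R^d$. Their Proposition 3.9 states that $P(3\le\gamma_n(2)\le6)\to1$, and in their Section 5 they conjecture that
$$P\big(d+1\le\gamma_n(d)\le d(d+1)\big)\to1. \tag{1}$$
Limit laws were later found for the related proportional-edge map in a triangle [3, 4], and for that map $d+1$ points always dominate a cell [6]. For the central similarity map, Ceyhan [1, Section 6.2] records the distribution of the domination number as an open problem. We know of no earlier determination of the planar limit or resolution of (1).

For fixed $d\ge2$ and any density bounded away from zero and infinity on the cell, we prove that the following hold almost surely for all large $n$.

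**R1** $\gamma_n(2)=3$ (Theorem 3.2).

**R2** $6\le\gamma_n(3)\le12$, while $\gamma_n(d)>d(d+1)$ for every $d\ge4$ (Corollary 5.2).

**R3** $(d+1)!/30\le\gamma_n(d)\le40\,(d+1)!\log d$ (Theorem 5.1).

We also identify the best asymptotic lower bound for $\gamma_n(d)$ as the solution of a deterministic covering problem (Theorem 2.3). In bounding that solution from below, we adapt an idea of Wang and Xue [9] from the covering of space by translates of a simplex. The upper bound uses random covering, in the tradition of Rogers [8].

## 2 Central Similarity Proximity Maps and Box Covers

Let $d\ge2$ and $I=\{1,\dots,d+1\}$. We write $|x|$ for the sum of the coordinates of a vector $x$, and compare vectors coordinatewise. Logarithms are natural. In barycentric coordinates, a cell is $\mathfrak S=\{x\in\mathbb R_+^I:|x|=1\}$, with faces $\varphi_j=\{x\in\mathfrak S:x_j=0\}$.

Fix an interior point $\mu$ of $\mathfrak S$, and let the *face region* $R_j$ be the convex hull of $\varphi_j$ and $\mu$. For $x\in R_j$, the *central similarity proximity region* $N_{CS}(x)$ is the image of $\mathfrak S$ under the homothety that sends $\mu$ to $x$ and $\varphi_j$ into itself. The map of [2] is the case in which $\mu$ is the centroid. General centers appear in [1], and all our results hold for them.

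Throughout, $X_1,X_2,\dots$ are iid from a distribution $F$ on $\mathfrak S$ whose density is bounded away from zero and infinity. Positive constants $c,C$ may depend on $d,\mu,F$ and may change from line to line. A property of $\gamma_n$ holds *strongly* if, with probability at least $1-Cn^{-c}$, it holds simultaneously for $\gamma_n,\gamma_{n+1},\dots,\gamma_{2n}$. By the Borel–Cantelli lemma along powers of two, it then holds almost surely for all large $n$.

Put
$$\rho(x)=\min_i x_i/\mu_i,\qquad a(x)=x-\rho(x)\mu,\qquad \Sigma=\{u\in\mathbb R_+^d:|u|\le1\}.$$

**Lemma 2.1.** *We have $N_{CS}(x)=\{z\in\mathfrak S:z\ge a(x)\}$, and $a_j(x)=0$ for $x\in R_j$. For $j\in I$ and measurable $A\subseteq\Sigma$, both*
$$F\{z:(z_i)_{i\ne j}\in A\}\quad\text{and}\quad F\{x\in R_j:(a_i(x))_{i\ne j}\in A\}$$
*lie between $c\operatorname{vol}(A)$ and $C\operatorname{vol}(A)$.*

*Proof.* The points of $R_j$ are exactly those of the form
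$$x=a+(1-|a|)\mu,\qquad a\ge0,\quad a_j=0,\quad |a|\le1. \tag{2}$$
In this representation $a=a(x)$ and $1-|a|=\rho(x)$. The homothety is $z\mapsto a+(1-|a|)z$, which has the stated image. Both coordinate maps in the lemma are affine bijections onto $\Sigma$, so the estimates follow from the bounds on the density. ∎

Domination turns out to be governed by the exponents of the small coordinates of $z$ and $a(x)$. Let
$$Z=\{w\in\mathbb R_+^I:\ \min_iw_i=0,\ |w|\le1\}.$$
For $j\in I$ and $\alpha\in\mathbb R_+^{I\setminus\{j\}}$, the *box* of *type* $j$ and *weight* $|\alpha|$ is
$$B(j,\alpha)=\{w\in\mathbb R_+^I:w_i\le\alpha_i\text{ for all }i\ne j\}.$$
Let $K_d(t)$ be the least number of boxes of weight at most $t$ that cover $Z$, and set
$$K_d=K_d(1),\qquad K_d^*=\min_{0<t<1}K_d(t).$$
Geometrically, $K_d$ is the least number of parallelotopes, each inscribed in a $d$-simplex and sharing a corner with it, that cover the boundary of the simplex.

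**Lemma 2.2.** *We have $K_d\le K_d^*<\infty$, and $K_d(t)=K_d$ for all $t>1$ close enough to $1$.*

*Proof.* The function $K_d(t)$ is non-increasing. Given $w\in Z$, delete a largest coordinate. The others sum to at most $1-1/d$. Rounding them up to multiples of $1/(2d^2)$ places $w$ in one of finitely many boxes of weight at most $1-1/(2d)$. Hence $K_d^*<\infty$.

If the last assertion failed, there would be covers by $K_d-1$ boxes of weights at most $t_m$, with $t_m\downarrow1$. Pass to a subsequence along which the types are constant and the vectors $\alpha$ converge. Each $w\in Z$ lies infinitely often in the box with some fixed index, and hence in its limit. The limit boxes therefore cover $Z$, contradicting the definition of $K_d$. ∎

The next theorem gives bounds that depend on neither the shape of the cell, the center, nor the density.

**Theorem 2.3.** *The bounds $K_d\le\gamma_n(d)\le K_d^*$ hold strongly. The lower bound is best possible, in the sense that $\liminf_nP(\gamma_n(d)=K_d)>0$.*

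*Proof. Lower bound.* By Lemma 2.2, choose $\eta\in(0,1)$ with $K_d\big(\frac{1+\eta}{1-\eta}\big)=K_d$. For each $w\in(1-\eta)Z$, keep one zero coordinate and raise every other coordinate to the next strictly larger multiple of $\eta/(2d)$. This produces a finite set $G$ of vectors $g$ with $|g|\le1-\eta/2$.

For large $n$, Lemma 2.1 gives
$$F\{z:z_i\le n^{-g_i}\text{ for all }i\}\ge cn^{-1+\eta/2}\qquad(g\in G).$$
So $\mathcal X_n$ meets all these sets, except with probability at most $C\exp(-cn^{\eta/2})$.

For $x\in R_j$, put $\alpha_i(x)=-\log a_i(x)/\log n$ for $i\ne j$. Fix $\theta$ with $1/(1+\eta)<\theta<1$. Since $\prod_i u_i^{-\theta}$ is integrable on $\Sigma$, Markov's inequality gives $P(|\alpha(X_1)|>1+\eta)\le Cn^{-\theta(1+\eta)}$. So $|\alpha(x)|\le1+\eta$ for all $x\in\mathcal X_{2n}$, except with probability at most $Cn^{-c}$.

Suppose that neither exception occurs, and take a dominating set of $\mathcal X_m$, where $n\le m\le2n$. For each $g\in G$, it contains a point $x$ with $a_i(x)\le n^{-g_i}$ for all $i$. If $x\in R_j$, this says that $g\in B(j,\alpha(x))$. The boxes of the dominating set thus cover $G$, and hence $(1-\eta)Z$. Rescaling gives $\gamma_m\ge K_d$.

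*Upper bound.* Let the boxes $B(j_r,\alpha^r)$, $1\le r\le K$, cover $Z$ and have weights at most $t$. For $\Lambda>1$ put $b_i^r=\Lambda^{-\alpha_i^r}/(d+1)$, and define
$$D_r=\{x\in R_{j_r}:a_i(x)\le b_i^r\text{ for all }i\ne j_r\},$$
$$H=\{z\in\mathfrak S:\text{for each }r\text{ there is }i(r)\ne j_r\text{ with }z_{i(r)}<b^r_{i(r)}\}.$$
Any choice of one point from each $D_r$ dominates every point outside $H$. We claim that
$$F(D_r)\ge c\Lambda^{-t},\qquad F(H)\le C\Lambda^{-1}. \tag{3}$$
The first estimate follows from Lemma 2.1.

For the second, take $z\in H$ and let $I'$ be the range of $i(\cdot)$. Then $I'\ne I$, because some coordinate of $z$ is at least $1/(d+1)$. For $i\in I'$ let $\beta_i=\max\{\alpha_i^r:i(r)=i\}$, so that $z_i<\Lambda^{-\beta_i}$. We must have $\sum_{i\in I'}\beta_i\ge1$. Otherwise, a vector that slightly exceeds $\beta$ on $I'$ and vanishes elsewhere would lie in $Z$ and in none of the boxes. There are finitely many maps $i(\cdot)$, so Lemma 2.1 gives (3).

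Now take $K=K_d^*$, $t<1$ and $\Lambda=n^u$ with $1<u<1/t$. With probability at least $1-K\exp(-cn^{1-ut})-Cn^{1-u}$, the set $\mathcal X_n$ meets every $D_r$ and $\mathcal X_{2n}$ misses $H$. This proves the upper bound.

*Sharpness.* Take $K=K_d$, $t=1$ and $\Lambda=n$. Every point of $H$ has a coordinate below $n^{-1/d}$, whereas (2) gives $x\ge\mu/(d+1)$ on $D_r$. Thus $H$ is disjoint from each $D_r$ for large $n$.

By (3), the probability that $\mathcal X_n$ misses $H$ is bounded away from zero. Conditionally on this event, the points are iid and each falls in $D_r$ with probability at least $c/n$. Form $K$ disjoint groups of $\lfloor n/K\rfloor$ points. The events that group $r$ meets $D_r$ are conditionally independent, with probabilities bounded away from zero. Hence $\liminf_n P(\gamma_n\le K_d)>0$, and the lower bound completes the proof. ∎

## 3 Triangles and Tetrahedra

A cover by boxes of weight one yields a dominating set with probability bounded away from zero. In dimensions two and three we make on the order of $\log n$ such attempts, at different scales, and show that one of them succeeds.

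**Proposition 3.1.** *The bounds $\gamma_n(2)\le3$ and $\gamma_n(3)\le12$ hold strongly.*

*Proof.* Let $d\in\{2,3\}$, let $\lambda\ge4$ be a constant to be chosen, and let $n$ be large. Put $S=\lfloor\log n/(10\log\lambda)\rfloor$ and
$$p_s=n^{-1/2}\lambda^{-s},\qquad q_s=n^{-1/2}\lambda^{s}\le n^{-2/5}\qquad(1\le s\le S).$$
Give each three-element set $T\subseteq I$ a cyclic order, and write $j^+$ and $j^-$ for the successor and predecessor of $j\in T$. Let $D_{s,T,j}$ consist of the points $x\in R_j$ with
$$a_{j^+}(x)\in(p_s/2,p_s],\qquad a_{j^-}(x)\in(q_s/2,q_s],\qquad a_k(x)\in(1/8,1/4]\ \text{ for }k\notin T.$$
For each $s$ there are $3$ such sets if $d=2$, and $12$ if $d=3$.

Write $z_{(1)}\le z_{(2)}\le\cdots$ for the ordered coordinates of $z$, and define
$$H_0=\{z:z_{(3)}<n^{-2/5}\},\qquad H_s=\{z:z_{(1)}<p_s,\ z_{(2)}<q_s\}\quad(1\le s\le S).$$

*Step 1: for fixed $s$, one point from each $D_{s,T,j}$ dominates every $z\notin H_0\cup H_s$.* If $d=2$, take $T=I$. If $d=3$, take $T=I\setminus\{k\}$ with $z_k\ge1/4$. Since $z\notin H_0$, some $i\in T$ has $z_i\ge q_s\ge p_s$. The point from $D_{s,T,i^-}$ dominates $z$ if $z_{i^+}\ge q_s$, and the point from $D_{s,T,i^+}$ dominates $z$ if $z_{i^-}\ge p_s$. One of these conditions holds because $z\notin H_s$.

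*Step 2: estimates.* By Lemma 2.1 there are $c_1,C_1>0$, independent of $\lambda$, such that for large $n$ and $1\le s\le t\le S$,
$$F(D_{s,T,j})\ge\frac{c_1}{n},\qquad F(H_s\cap H_t)\le C_1p_tq_s=\frac{C_1\lambda^{s-t}}{n},\qquad F(H_0)\le C_1n^{-6/5}. \tag{4}$$
For $d=2$ the set $H_0$ is empty. The sets $D_{s,T,j}$ are pairwise disjoint, since $a(x)$ determines $j$, $T$ and $s$. They are also disjoint from every $H_t$, since their points satisfy $x\ge\mu/2$ by (2).

*Step 3: some scale succeeds.* Let $\Pi$ be a unit-rate Poisson counting process independent of the sample, and put $\mathcal P_u=\mathcal X_{\Pi(u)}$. Let $\nu(z)$ be the number of $s\in\{1,\dots,S\}$ with $z\in H_s$. These values of $s$ form an interval.

Call $s$ *good* if $\mathcal P_{n/2}$ meets every $D_{s,T,j}$ and $\mathcal P_{3n}$ misses $H_s\cap\{\nu=1\}$. For different $s$ these events concern disjoint parts of a marked Poisson process, so they are independent. Each has probability at least
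$$\pi_0=(1-e^{-c_1/2})^{12}e^{-3C_1},$$
which does not depend on $\lambda$. By Chernoff's bound, more than $\pi_0S/2$ scales are good, except with probability at most $e^{-\pi_0S/8}$.

Let $Y=\sum_{z\in\mathcal P_{3n}}\nu(z)\mathbf 1\{\nu(z)\ge2\}$. At most $Y$ good scales $s$ have $\mathcal P_{3n}\cap H_s\ne\emptyset$. The exponential formula for Poisson processes and (4) give
$$\log Ee^Y=3n\int_{\{\nu\ge2\}}(e^{\nu}-1)\,dF\le3n\sum_{1\le s<t\le S}e^{t-s+1}F(H_s\cap H_t)\le3eC_1S\sum_{r\ge1}(e/\lambda)^r.$$
Choose $\lambda$ so that the right side is at most $\pi_0S/4$. Then $P(Y\ge\pi_0S/2)\le e^{-\pi_0S/4}$.

Since $S\ge c\log n$, with probability at least $1-Cn^{-c}$ there is a good $s$ for which $\mathcal P_{3n}$ misses $H_0\cup H_s$. Also $\mathcal P_{n/2}\subseteq\mathcal X_n\subseteq\mathcal X_{2n}\subseteq\mathcal P_{3n}$, except with exponentially small probability. Step 1 finishes the proof. ∎

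**Theorem 3.2.** *For any density bounded away from zero and infinity on a triangle, $P(\gamma_n(2)\ne3)\le Cn^{-c}$, and almost surely $\gamma_n(2)=3$ for all large $n$.*

*Proof.* For $d=2$, the set $\{w\in Z:|w|=1\}$ is the boundary of a triangle. Give each edge length one. A box $B(j,\alpha)$ of weight at most one covers length $\alpha_i$ of the edge from vertex $j$ to vertex $i$, and at most one point of the edge opposite $j$. It therefore covers total length at most one, so $K_2\ge3$. By Theorem 2.3 and Proposition 3.1, $\gamma_n(2)=3$ holds strongly. ∎

## 4 Prototype Sets in Delaunay Tessellations

Let $\mathcal Y\subset\mathbb R^d$ be a fixed finite set whose Delaunay tessellation consists of $J$ simplices, and define $N_{CS}$ within each of them. A minimum dominating set of the resulting digraph is the prototype set proposed in [2].

**Corollary 4.1.** *Let the $X_i$ be iid on the convex hull of $\mathcal Y$, with density bounded away from zero and infinity. Almost surely, for all large $n$, the prototype set has between $JK_d$ and $JK_d^*$ points, and exactly $3J$ points if $d=2$.*

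*Proof.* Almost surely no sample point lies on the boundary of a cell. Then no arc joins different cells, and the domination number is the sum of those of the cells. The successive points falling in one cell form an infinite iid sequence, to which Theorems 2.3 and 3.2 apply. ∎

## 5 Extension to Higher Dimensions

The number of prototypes per cell is bounded in $n$, but it grows factorially with the dimension.

**Theorem 5.1.** *For every $d\ge2$,*
$$\frac{(d+1)!}{30}\le K_d\le K_d^*\le40\,(d+1)!\log d.$$
*Hence, for any density bounded away from zero and infinity on $\mathfrak S$, these bounds hold strongly for $\gamma_n(d)$. Moreover, $K_3\ge6$, $K_4\ge26$, and $K_d\ge(d+1)!/(4d)$.*

**Corollary 5.2.** *For such densities, $\gamma_n(d)\ge d+1$ holds strongly for every $d\ge2$. So do $6\le\gamma_n(3)\le12$ and, for every $d\ge4$, $\gamma_n(d)>d(d+1)$. Thus the probability in (1) tends to $1$ for $d=2,3$ and to $0$ for all $d\ge4$.*

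*Proof.* We have $K_4\ge26>20$. For $d\ge5$ we have $K_d\ge(d+1)(d-1)!/4>d(d+1)$. Now apply Theorem 2.3, together with $K_3\ge 6$, Proposition 3.1 and Theorem 3.2. ∎

We prepare the proof of Theorem 5.1 with three lemmas. On a hyperplane $\{u\in\mathbb R^d:|u|=s\}$, let $\sigma$ denote Lebesgue measure in any $d-1$ of the coordinates; the choice does not matter. The nonnegative part of this hyperplane has measure $s_+^{d-1}/(d-1)!$, where $s_+=\max(s,0)$.

For $B=B(j,\alpha)$ and $k\ne j$, define the *depth*
$$\delta_k(B,w)=\min_{i\ne j,k}(\alpha_i-w_i)_+,$$
and put $\delta_j(B,w)=0$. The first lemma is the analogue for boxes of inequality (4) of Wang and Xue [9]. The idea of integrating depth in place of volume is theirs.

**Lemma 5.3.** *Let $\mathcal B$ be a finite cover of $Z$ by boxes of weight one. If $w\in Z$ and $w_k=0$, then $\sum_{B\in\mathcal B}\delta_k(B,w)\ge1-|w|$.*

*Proof.* A box of type $k$ contains just one point of the simplex $\{w'\in Z:w'_k=0,\ |w'|=1\}$. The boxes of the other types are closed and cover all but finitely many points of this simplex, so they cover all of it. Hence they cover $\{w'\in Z:w'_k=0\}$.

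For each box $B$ of type $j\ne k$, choose an index $i\ne j,k$ that attains $\delta_k(B,w)$, and add $\delta_k(B,w)+\eta$ to that coordinate of $w$, where $\eta>0$. After all these additions, the vector has $k$th coordinate zero and lies in none of these boxes. Its coordinate sum therefore exceeds one. Let $\eta\downarrow0$. ∎

For $v>0$, define
$$L=\Big(v+\frac1{d-1}\Big)^{-1},\qquad\ell=\frac{dL}{d-1},\qquad Q_k=\{w\in[0,L]^I:w_k=0,\ |w|=Lv\}.$$
On $Q_k$ we have $1-|w|=L/(d-1)$. Also $\sigma(Q_k)=L^{d-1}f_d(v)$, where $f_d$ is the density of a sum of $d$ independent $\mathcal U(0,1)$ variables.

**Lemma 5.4.** *Let $B=B(j,\alpha)$ have weight one, and put $A_B=\max_i\alpha_i$ and $\Delta(B)=\sum_k\int_{Q_k}\delta_k(B,w)\,d\sigma(w)$. Then*
$$\Delta(B)\le\frac{\ell^d}{(d-1)\,d!},\qquad\text{and for }d\ge3,\qquad\Delta(B)\le\frac{\ell^d}{(d-2)\,d!}\,e^{-(d-1)(A_B/L-1)_+}.$$

*Proof.* Put $g=(A_B-L)_+$. Fix $h>0$ and let $\beta_i=\min(\alpha_i-h,L)$ for $i\ne j$. Then $|\beta|\le1-(d-1)h-\max(h,g)$.

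For $k\ne j$, map each $w\in Q_k$ with $\delta_k(B,w)>h$ to the vector $u\in\mathbb R^{I\setminus\{j\}}$ given by
$$u_i=\beta_i-w_i\quad(i\ne j,k),\qquad u_k=\beta_k+h+L-w_j.$$
We have $0\le u_i\le\beta_i$ for $i\ne j,k$, and $u_k\ge\beta_k+h\ge0$. The sum of the coordinates is
$$|u|=|\beta|+h+L-Lv\le\ell-(d-2)h-\max(h,g),$$
and it depends on neither $w$ nor $k$. The map preserves $\sigma$. The images for different $k$ are disjoint, because $k$ is the only index at which $u$ exceeds $\beta$. Therefore
$$\sum_{k\ne j}\sigma\{w\in Q_k:\delta_k(B,w)>h\}\le\frac{\big(\ell-(d-2)h-\max(h,g)\big)_+^{d-1}}{(d-1)!}.$$
Integrate over $h>0$. Using $\max(h,g)\ge h$ gives the first bound. Using $\max(h,g)\ge g$ gives $\Delta(B)\le(\ell-g)_+^d/((d-2)\,d!)$. The second bound follows, since $(\ell-g)_+^d\le\ell^de^{-dg/\ell}$ and $d/\ell=(d-1)/L$. ∎

For the upper bound we need a distribution on boxes that gives every point a good chance of being covered.

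**Lemma 5.5.** *Let $\varepsilon=(d+1)/(2d^3)$. There is a random box of weight one that contains any given $g\in\mathbb R_+^I$ with $\min_ig_i=0$ and $|g|=1+\varepsilon$ with probability at least $d/(8\,(d+1)!)$.*

*Proof.* Let $\omega$ be the measure on boxes of weight one that has, for each type, density $(\max_i\alpha_i)^{-(d-1)}$ with respect to $\sigma$.

To bound its mass, fix the type and the index of the largest coordinate of $\alpha$. Let $t\in[0,1]^{d-1}$ be the ratios of the other coordinates to the largest. Then $\max_i\alpha_i=(1+|t|)^{-1}$ and $d\sigma=(1+|t|)^{-d}dt$. By convexity in each variable, the mass of one type is
$$d\int_{[0,1]^{d-1}}\frac{dt}{1+|t|}\le\frac d{2^{d-1}}\sum_{m=0}^{d-1}\binom{d-1}{m}\frac1{m+1}<2.$$
So $\omega$ has total mass less than $2(d+1)$.

Fix $g$, and put $r_j=(g_j-\varepsilon)_+$ and $W=\sum_ig_i^{d-1}$. If $r_j>0$, the boxes of type $j$ and weight one that contain $g$ are given by
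$$\alpha_i=g_i+r_ju_i\quad(i\ne j),\qquad u\ge0,\quad|u|=1.$$
They form a set of $\sigma$-measure $r_j^{d-1}/(d-1)!$.

Let $u$ be uniform on its simplex. If $b^{d-1}\ge W$ with $b>0$, then $b\ge g_i$ for all $i$ and $b\ge r_j$. Hence
$$P\big(\max_i\alpha_i>b\big)\le\sum_{i\ne j}\Big(1-\frac{b-g_i}{r_j}\Big)_+^{d-1}\le\sum_{i\ne j}\Big(\frac{g_i}b\Big)^{d-1}\le\frac W{b^{d-1}}.$$
Thus $V=W(\max_i\alpha_i)^{-(d-1)}$ satisfies $P(V<s)\le s$ for $0<s\le1$, and so $EV\ge1/2$. Summing over the types,
$$\omega\{B:g\in B\}\ge\frac{\sum_jr_j^{d-1}}{2W\,(d-1)!}.$$

Let $\|\cdot\|$ be the $(d-1)$-norm on $d$ coordinates that contain the support of $g$, and let $\mathbf 1$ be the all-ones vector on them. The power mean inequality gives $\|g\|\ge\|\mathbf 1\|/d$. Therefore $\|r\|\ge\|g\|-\varepsilon\|\mathbf 1\|\ge(1-d\varepsilon)\|g\|$. By Bernoulli's inequality,
$$\sum_jr_j^{d-1}\ge\big(1-d(d-1)\varepsilon\big)W\ge W/2.$$
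So $\omega\{B:g\in B\}\ge1/(4\,(d-1)!)$. Normalizing $\omega$ proves the lemma. ∎

*Proof of Theorem 5.1. Lower bounds.* Take a cover $\mathcal B$ of $Z$ by $K_d$ boxes, enlarged if necessary to have weight exactly one. Integrate Lemma 5.3 over each $Q_k$, sum over $k$, and apply the first bound of Lemma 5.4:
$$\frac{(d+1)L^df_d(v)}{d-1}\le\frac{K_d\,\ell^d}{(d-1)\,d!}.$$
That is,
$$K_d\ge(d+1)!\,(1-1/d)^df_d(v)\qquad(v>0). \tag{5}$$
Since $f_3(3/2)=3/4$ and $f_4(2)=2/3$, we get $K_3\ge16/3$ and $K_4\ge405/16$. Hence $K_3\ge6$ and $K_4\ge26$. In general $\max f_d\ge1/d$ and $(1-1/d)^d\ge1/4$, so (5) gives $K_d\ge(d+1)!/(4d)$. This is at least $(d+1)!/30$ for $d\le7$.

For $d\ge8$ we use all values of $v$ together. Let $Q_k'$ consist of the points of $Q_k$ that have at least two coordinates of size at least $(1-1/d)L$. Write $\sigma(Q_k')=L^{d-1}\tilde f(v)$. Then $\int_0^\infty\tilde f(v)\,dv$ is the probability that at least two of $d$ independent $\mathcal U(0,1)$ variables exceed $1-1/d$. Hence
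$$\int_0^\infty\tilde f(v)\,dv=1-2\Big(1-\frac1d\Big)^d\Big(1+\frac1{2(d-1)}\Big)\ge1-2\exp\Big(-1-\frac1{2d}+\frac1{2(d-1)}\Big)\ge\frac14.$$

Suppose that $\delta_k(B,w)>0$ for some $w\in Q_k'$. One of the two large coordinates of $w$ has an index other than the type of $B$, so $A_B/L\ge1-1/d$. Put
$$\psi(s)=\mathbf 1\{s\ge1-1/d\}\,e^{-(d-1)(s-1)_+}.$$
Integrating Lemma 5.3 over the sets $Q_k'$ and applying the second bound of Lemma 5.4 gives
$$(d+1)!\,\frac{d-2}{d-1}\Big(1-\frac1d\Big)^d\tilde f(v)\le\sum_{B\in\mathcal B}\psi\Big(A_B\Big(v+\frac1{d-1}\Big)\Big).$$
Now integrate over $v>0$. Since $\int\psi=\frac1d+\frac1{d-1}$ and $A_B\ge1/d$, each box contributes at most $(2d-1)/(d-1)$. Therefore, for $d\ge8$,
$$K_d\ge(d+1)!\cdot\frac{d-2}{2d-1}\Big(1-\frac1d\Big)^d\cdot\frac14\ge(d+1)!\cdot\frac25\cdot\frac13\cdot\frac14=\frac{(d+1)!}{30}.$$

*Upper bound.* We use the standard passage from a fractional cover to a cover (compare [5, 8]). Let $q=2d^3$, so that $\varepsilon=(d+1)/q$. Let $G$ be the set of $g\in q^{-1}\mathbb Z_+^I$ with $\min_ig_i=0$ and $|g|=1+\varepsilon$. Every $w\in(1+1/q)Z$ lies below a point of $G$: round its coordinates up to multiples of $1/q$, then increase one coordinate to reach the required sum, while keeping another at zero. Also
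$$\#G\le(d+1)(q+d+2)^{d-1}\le d^{5d-3}.$$

Take $\lfloor40\,(d+1)!\log d\rfloor$ independent copies of the random box of Lemma 5.5. The expected number of uncovered points of $G$ is at most
$$d^{5d-3}\exp(1-5d\log d)=e\,d^{-3}<1.$$
So some outcome covers $G$, and hence $(1+1/q)Z$. Rescaling gives a cover of $Z$ by boxes of weight $q/(q+1)<1$, which proves the bound on $K_d^*$. The assertion about $\gamma_n(d)$ follows from Theorem 2.3. ∎

For $d\ge3$, we have not determined the exact value of $K_d$, nor whether $\gamma_n(d)$ converges to it as it does in the plane. The bounds of Theorem 5.1 differ by a factor of order $\log d$, as do the known bounds on the translative covering density of a simplex [8, 9].
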